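\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb}

\newcommand{\EE}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\Var}[1]{\mathsf{Var}\left[#1\right]}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\sigmaDP}{\sigma_{\mathrm{DP}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of Faster-Than-Local Convergence for Private
Collaborative Mean Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the Private-ColME algorithm of Yakimenka, Weng, Lin, Rosnes,
and Kliewer, in which agents exchange differentially private sample means
and pool those that pass a hypothesis test. Their main theorem states
that, for known data variances, the algorithm is asymptotically unbiased
and eventually has a smaller mean squared error than local estimation. We
give a short, self-contained proof that uses one fourth-moment bound and
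one deterministic inequality. It treats both privacy mechanisms, both
choices of weights, and both noise distributions together. It also shows
that finite fourth moments suffice, and that the mean squared error agrees
to first order with that of an oracle that knows which agents share a
mean.
\end{abstract}

\section{Introduction}

An agent that estimates a mean from a stream of samples can profit from
the data of other agents, provided it finds out which of them have the
same mean. Asadi \emph{et al.} \cite{Asadi} formulated this as
collaborative online personalized mean estimation, and Galante \emph{et
al.} \cite{Galante} gave algorithms that scale to many agents.

Yakimenka \emph{et al.} added a differential privacy (DP) constraint and
proposed the Private-ColME algorithm. They showed its convergence in
\cite{ISIT}, and the main theorem of \cite{YWLRK} asserts that it converges
\emph{faster} than local estimation. The later work \cite{YLRK} has a
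related guarantee for a consensus algorithm, but under an oracle decision
rule.

The only earlier proof of \cite[Thm.~1]{YWLRK} that we know of is the
original one.\footnote{All numbering and comments refer to the arXiv
version of \cite{YWLRK}.} It computes the variance of the received
statistics in four cases \cite[App.~A]{YWLRK} and shows, by a
combinatorial estimate of all moments, that Bernstein's condition passes
to independent sums \cite[Prop.~4]{YWLRK}. It then follows the Bernstein
parameter through each privacy mechanism \cite[Lem.~8]{YWLRK}, derives a
tail bound for type-II errors \cite[Lem.~9]{YWLRK}, and conditions on the
absence of such errors. This paper contributes the following.

\begin{itemize}
\item We prove the full theorem from two elementary lemmas. The first
says that the largest error $R$ among the statistics held by an agent at
time $t$ has $L^4$ norm $O(t^{-1/2})$. The second says that, for large
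$t$ and \emph{every} outcome, the estimate is within $8R^2/r$ of the
oracle estimate, where $r$ is the smallest test threshold. No variance
formula for the mechanisms, error probability, or conditioning is needed.

\item The same argument gives a stronger conclusion under a weaker
hypothesis. With only finite fourth moments, the mean squared error
differs from that of the oracle by $o(1/t)$ (see Theorem~\ref{thm:main}
and Remark~\ref{rem:limit}).
\end{itemize}

Several ideas we use come from earlier work. Pooling after a preliminary
test goes back to Bancroft \cite{Bancroft} and Mosteller \cite{Mosteller}.
That a threshold vanishing more slowly than $t^{-1/2}$ yields oracle
behavior at fixed parameter values is the principle behind Hodges'
estimator; see, e.g., \cite{LeebPotscher}. The observation that small
errors force a correct classification underlies the high-probability
analyses in \cite{Asadi,Galante}, and fourth moments are used for the
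nonprivate problem in \cite{Galante}. For offline data, Marienwald
\emph{et al.} \cite{Marienwald} also average over neighbors selected by
tests. They bound the mean squared error when the tests use independent
data, and give high-probability bounds otherwise. Our proof does not invoke
any result from these papers or from \cite{YWLRK}.

\section{Preliminaries}

\subsection{Notation}
Let $[n]\triangleq\{1,\dotsc,n\}$ and $[i:j]\triangleq\{i,\dotsc,j\}$. For
a random variable (RV) $X$, let
$\|X\|_p\triangleq(\EE{|X|^p})^{1/p}$. We write $\Phi$ for the standard
Gaussian distribution function. Limits are taken as $t\to\infty$ with the
number of agents and all distributions fixed.

\subsection{System Model}
At each time $t=1,2,\dotsc$, each of $M\ge2$ agents draws one sample. The
sample $X_a^{(t)}$ of agent $a$ has distribution $\set D_a$, with unknown
mean $\mu_a$ and known variance $\sigma_a^2>0$, and all samples are
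independent.\footnote{Positivity is implicit in \cite{YWLRK}, where the
pooling coefficients involve $1/\sigma_a^2$.} The sample mean of agent $a$
is $\bar X_a^{(t)}\triangleq\frac1t\sum_{j=1}^tX_a^{(j)}$, and its
\emph{class} is $\set C_a\triangleq\{b\in[M]:\mu_b=\mu_a\}$.

\subsection{Mathematical Tools}
We use the triangle inequality for $\|\cdot\|_p$, the ordering
$\|X\|_1\le\|X\|_2\le\|X\|_4$, and the bound
$1-\Phi(z)\le\mathrm e^{-z^2/2}$ for $z\ge0$. In addition, let
$\xi_1,\dotsc,\xi_n$ be independent zero-mean RVs with
$\EE{\xi_j^4}\le m$, and hence $\EE{\xi_j^2}\le\sqrt m$. Expanding the
fourth power gives
\begin{align}
\EE{(\xi_1+\dotsb+\xi_n)^4}
&=\sum_j\EE{\xi_j^4}+3\sum_{j\ne l}\EE{\xi_j^2}\EE{\xi_l^2}\notag\\
&\le 3mn^2.\label{eq:fourth}
\end{align}

\section{The Private-ColME Algorithm}

We recall \cite[Alg.~1]{YWLRK} from the viewpoint of a fixed agent $a$ at
a time $t\ge M$, and mostly drop $a$ and $t$ from the notation.

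\subsection{Schedule}
Under round-robin (RR) scheduling, agent $a$ cycles through the other
$M-1$ agents, querying one per time step. For $b\ne a$, let
$t_1<\dots<t_\kappa$ be the times up to $t$ at which $b$ was queried, and
let $t_0\triangleq0$. These times and their number depend on $b$. They are
deterministic and satisfy
\begin{equation}\label{eq:RR}
t_i\ge i,\quad t_\kappa>t-M,\quad
\kappa\ge\Bigl\lfloor\frac{t}{M-1}\Bigr\rfloor\ge\frac{t}{2M}.
\end{equation}

\subsection{Privacy Mechanisms}
To answer the $i$-th query, agent $b$ takes a partition $\set P_i$ of
$[t_i]$ into intervals and releases
\begin{equation}\label{eq:release}
Y_b^{(i)}\triangleq\frac1{t_i}\Biggl(\sum_{j=1}^{t_i}X_b^{(j)}
+\sum_{I\in\set P_i}Z_b^{(I)}\Biggr).
\end{equation}
There is one noise variable $Z_b^{(I)}$ for each agent $b$ and interval
$I$, and it is reused whenever $I$ recurs. The noise variables are
independent of each other and of the data. They follow a fixed zero-mean
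Gaussian or Laplace distribution, whose variance $\sigmaDP^2$ is set by
the DP parameters.

Privacy mechanism I (PM-I) uses the $i$ intervals $[t_{j-1}+1:t_j]$,
$j\in[i]$. Privacy mechanism II (PM-II) merges these in consecutive groups
whose sizes are the powers of two in the binary expansion of $i$, largest
first. The proof only needs that $|\set P_i|\le t_i$.

\subsection{Linear Statistic}
Agent $a$ summarizes the answers of $b\ne a$ by
\[
T_b\triangleq\sum_{i=1}^{\kappa}w_iY_b^{(i)}.
\]
The mean-of-mean (MoM) weights are $w_i=1/\kappa$. The non-MoM weights are
$w_\kappa=1$ and $w_i=0$ for $i<\kappa$. We also put
$T_a\triangleq\bar X_a^{(t)}$. Then $T_1,\dotsc,T_M$ are independent and
$\EE{T_b}=\mu_b$. The variances $v_b\triangleq\Var{T_b}$ are positive
numbers known to agent $a$, with $v_a=\sigma_a^2/t$.

\subsection{Decision Rule}
Given levels $\theta_s\in(0,1]$, let
$z_s\triangleq\Phi^{-1}(1-\theta_s/2)$. The estimated class
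$\set C_a^{(t)}$ consists of $a$ and all $b\ne a$ for which
\begin{equation}\label{eq:test}
\bigl|\bar X_a^{(s_b)}-T_b\bigr|<r_b\triangleq
z_{s_b}\sqrt{\frac{\sigma_a^2}{s_b}+v_b}.
\end{equation}
Here $s_b$ is the time of the latest test of $b$. The description in
\cite{YWLRK} can be read as repeating all tests at every step ($s_b=t$) or
as testing an agent only when it is queried ($s_b=t_\kappa$). We allow
both. In either case, the thresholds $r_b$ are deterministic.

\subsection{Estimate}
The output is the inverse-variance weighted average
\begin{equation}\label{eq:estimate}
\mu_a^{(t)}\triangleq
\frac{\sum_{b\in\set C_a^{(t)}}T_b/v_b}{\sum_{b\in\set C_a^{(t)}}1/v_b}.
\end{equation}

\section{Performance Analysis}

\subsection{Local and Oracle Performance}
The local estimate $\bar X_a^{(t)}$ has mean squared error $\sigma_a^2/t$.
The \emph{oracle estimate} $\tilde\mu_a^{(t)}$ is defined by
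\eqref{eq:estimate} with $\set C_a$ in place of $\set C_a^{(t)}$. It
averages independent RVs of mean $\mu_a$ with deterministic coefficients,
so it is unbiased and
\begin{equation}\label{eq:oracle}
\bigl\|\tilde\mu_a^{(t)}-\mu_a\bigr\|_2^2
=\frac{\sum_{b\in\set C_a}v_b/v_b^2}
{\bigl(\sum_{b\in\set C_a}1/v_b\bigr)^2}
=\frac1{\sum_{b\in\set C_a}1/v_b}.
\end{equation}

\subsection{Convergence of Private-ColME}

\begin{theorem}\label{thm:main}
Suppose that $\theta_t\to0$, that $\ln(1/\theta_t)=o(t)$, and that each
$\set D_a$ has a finite fourth moment. Run Private-ColME with RR
scheduling, PM-I or PM-II, MoM or non-MoM weights, and Gaussian or Laplace
noise. Then every agent $a$ satisfies
\begin{equation}\label{eq:close}
\bigl\|\mu_a^{(t)}-\tilde\mu_a^{(t)}\bigr\|_2=o\bigl(t^{-1/2}\bigr),
\end{equation}
and $\mu_a^{(t)}$ is asymptotically unbiased. If, moreover,
$|\set C_a|\ge2$ for all $a$, then for all sufficiently large $t$,
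\begin{equation}\label{eq:faster}
\frac1M\sum_{a\in[M]}\EE{\bigl(\mu_a^{(t)}-\mu_a\bigr)^2}
<\frac1{Mt}\sum_{a\in[M]}\sigma_a^2.
\end{equation}
\end{theorem}

\begin{IEEEproof}
The complete argument is in the Appendix.
\end{IEEEproof}

The conditions on $\theta_t$ are exactly those of \cite[Thm.~1]{YWLRK}.
Bounded distributions have finite fourth moments, as do all distributions
satisfying Bernstein's condition. Hence Theorem~\ref{thm:main} contains
both that theorem and the extension noted after it in \cite{YWLRK}.

\begin{remark}\label{rem:limit}
By \eqref{eq:oracle} and \eqref{eq:close}, the mean squared errors of the
algorithm and of the oracle differ by $o(1/t)$. For non-MoM weights and
$b\ne a$, we have
$v_b=\sigma_b^2/t_\kappa+|\set P_\kappa|\sigmaDP^2/t_\kappa^2$, and so
\[
t\,\EE{\bigl(\mu_a^{(t)}-\mu_a\bigr)^2}\to
\Biggl(\frac1{\sigma_a^2}+\sum_{b\in\set C_a\setminus\{a\}}
\frac1{\sigma_b^2+\eta}\Biggr)^{-1},
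\]
where $\eta=\sigmaDP^2/(M-1)$ for PM-I and $\eta=0$ for PM-II.
\end{remark}

\begin{remark}
The last step of \cite[App.~B]{YWLRK} applies the variance formula for a
fixed linear combination on the event $\set C_a^{(t)}\subseteq\set C_a$.
This needs further justification, because that event and the coefficients
in \eqref{eq:estimate} depend on the statistics being averaged. We apply
the formula only to the oracle estimate, whose coefficients are
deterministic.
\end{remark}

\section{Conclusion}
We derived the faster-than-local guarantee of Private-ColME by comparing
it, outcome by outcome, with the oracle estimate. A wrong decision requires
an error of at least half the test threshold, and the damage it causes is
at most a constant times the largest error. A fourth moment therefore
controls its cost. As in \cite{YWLRK}, the guarantee is for known variances
and fixed distributions, and it is not claimed uniformly in the gaps
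between the means.

\appendix[Proof of Theorem~\ref{thm:main}]

Fix an agent $a$. For $t\ge M$, let $r\triangleq\min_{b\ne a}r_b$ and
\[
R\triangleq\max\Bigl\{\max_{b\in[M]}|T_b-\mu_b|,\;
\max_{b\ne a}\bigl|\bar X_a^{(s_b)}-\mu_a\bigr|\Bigr\}.
\]

\begin{lemma}\label{lem:moment}
There is a constant $K>0$, independent of $t$, such that
$v_b\le\|R\|_4^2\le K/t$ for all $b\in[M]$.
\end{lemma}

\begin{IEEEproof}
The first inequality holds because $|T_b-\mu_b|\le R$. For the second, let
$m$ bound the central fourth moments of the data and the noise, and put
$c\triangleq(12m)^{1/4}$. By \eqref{eq:release}, $t_i(Y_b^{(i)}-\mu_b)$ is
a sum of at most $2t_i$ independent zero-mean RVs. Likewise,
$s(\bar X_a^{(s)}-\mu_a)$ is a sum of $s$ such RVs. Thus
\eqref{eq:fourth} gives
\[
\bigl\|Y_b^{(i)}-\mu_b\bigr\|_4\le\frac c{\sqrt{t_i}}\le\frac c{\sqrt i},
\qquad
\bigl\|\bar X_a^{(s)}-\mu_a\bigr\|_4\le\frac c{\sqrt s}.
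\]
Since $\sum_{i=1}^\kappa i^{-1/2}\le2\sqrt\kappa$, the triangle inequality
yields, for $b\ne a$ and either choice of weights,
\[
\|T_b-\mu_b\|_4\le c\sum_{i=1}^\kappa\frac{w_i}{\sqrt i}
\le\frac{2c}{\sqrt\kappa}.
\]
By \eqref{eq:RR}, $t\ge s_b\ge\kappa\ge t/(2M)$. Hence each of the $2M-1$
errors defining $R$ has $L^4$ norm at most $2c\sqrt{2M/t}$, and $R$ is at
most their sum.
\end{IEEEproof}

\begin{lemma}\label{lem:pathwise}
If $r>0$ and $2r_b\le|\mu_a-\mu_b|$ for all $b\notin\set C_a$, then for
every outcome,
\[
\bigl|\mu_a^{(t)}-\tilde\mu_a^{(t)}\bigr|\le\frac{8R^2}{r}.
\]
\end{lemma}

\begin{IEEEproof}
We first show that every misclassified agent $b$ has $r_b\le2R$. The
left-hand side of \eqref{eq:test} differs from $|\mu_a-\mu_b|$ by at most
$2R$. So a rejected $b\in\set C_a$ has $r_b\le2R$. An accepted
$b\notin\set C_a$ has $2r_b\le|\mu_a-\mu_b|\le r_b+2R$, which gives the
same bound.

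Every $b\in\set C_a$ satisfies $|T_b-\mu_a|\le R$. By \eqref{eq:test},
every accepted $b\notin\set C_a$ satisfies $|T_b-\mu_a|\le r_b+R\le3R$.
Taking convex combinations,
\[
\bigl|\tilde\mu_a^{(t)}-\mu_a\bigr|\le R,\qquad
\bigl|\mu_a^{(t)}-\mu_a\bigr|\le3R.
\]
If no agent is misclassified, the two estimates coincide. Otherwise
$r\le2R$, and they differ by at most $4R\le8R^2/r$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
From $\theta_s\to0$ we get $z_s\to\infty$. From
$\theta_s/2=1-\Phi(z_s)\le\mathrm e^{-z_s^2/2}$ we get
$z_s^2\le2\ln(2/\theta_s)=o(s)$. As $t-M<s_b\le t$, it follows that
$z_{s_b}\to\infty$ and $z_{s_b}=o(\sqrt t)$. By \eqref{eq:test},
Lemma~\ref{lem:moment}, and $t/(2M)\le s_b\le t$,
\[
\sigma_az_{s_b}\le\sqrt t\,r_b\le z_{s_b}\sqrt{2M\sigma_a^2+K}.
\]
Thus every $r_b\to0$, while $\sqrt t\,r\to\infty$. In particular,
Lemma~\ref{lem:pathwise} applies for all large $t$, and
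\[
\sqrt t\,\bigl\|\mu_a^{(t)}-\tilde\mu_a^{(t)}\bigr\|_2
\le\frac{8\sqrt t\,\|R\|_4^2}{r}\le\frac{8K}{\sqrt t\,r}\to0.
\]
This is \eqref{eq:close}. Since $\tilde\mu_a^{(t)}$ is unbiased, the bias
of $\mu_a^{(t)}$ is $o(t^{-1/2})$.

Finally, if $|\set C_a|\ge2$, then Lemma~\ref{lem:moment} gives
$\sum_{b\in\set C_a}1/v_b\ge t/\sigma_a^2+t/K$. By \eqref{eq:oracle},
\eqref{eq:close}, and the triangle inequality,
\[
\limsup_{t\to\infty}\;t\,\bigl\|\mu_a^{(t)}-\mu_a\bigr\|_2^2
\le\Bigl(\frac1{\sigma_a^2}+\frac1K\Bigr)^{-1}<\sigma_a^2.
\]
Averaging over the finitely many agents proves \eqref{eq:faster}.
\end{IEEEproof}

\end{document}
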